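# Lifted Model Construction with Near-Minimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-Advanced Colour Passing (ε-ACP) algorithm groups similar factors and replaces each group by its mean. Its known guarantees concern the worst case over all potentials. We ask how its error on a given model compares with that of the best lifted model with the same groups. For the arithmetic mean, this ratio is unbounded. For the geometric mean on simple Boolean models of bounded arity and degree Δ, its worst case is $\Theta(\sqrt\Delta)$. For pairwise models, colouring pairs of variables removes the dependence on the graph. On bipartite Ising models, the ratio drops to at most $1+K_G<2.783$, where $K_G$ is Grothendieck's constant. Colouring tuples of any fixed length cannot push it below $2.676$, although true orbits give exactly $2$. With ternary factors, the ratio stays $\Theta(\sqrt\Delta)$ for every tuple length. We also obtain a constant ratio for pairwise models without changing the groups of ε-ACP.

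## 1 Introduction

Lifted inference saves work by treating identical factors of a factor graph (FG) as one. Learned factors are rarely identical. The ε-ACP algorithm of Luttermann et al. (2025) therefore groups similar factors, splits the groups according to the graph structure, and overwrites each group with its arithmetic mean. The mean minimises the squared change to the tables. It need not minimise the change to query results, because deviations in different factors can cancel. For instance, multiplying one factor by $1.04$ and dividing another by $1.04$ leaves the distribution untouched. This raises a question: *how much larger is the error of the mean than the smallest error achievable with one table per group?*

Lifted inference goes back to Poole (2003). Kersting et al. (2009) find symmetries by colour passing, which Luttermann et al. (2024) extend to the ACP algorithm, and Bui et al. (2013) use automorphism orbits instead. Sen et al. (2009) bin similar factors. The closest earlier result is the sharp bound of Luttermann et al. (2025), which is about $2m\varepsilon$ for $m$ factors. Later work builds hierarchies of groupings (Speller et al., 2025) and treats approximately commutative factors (Luttermann et al., 2026). These bounds depend on the tolerance and on sizes. We know of no comparison with the best lifted model for the given input.

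We make this comparison for colour passing on $d$-tuples, for every $d$. Table 1 gives the results for the geometric mean, since the arithmetic mean fails already with two factors. The lower bounds hold for every $\varepsilon>0$ and use no complexity assumption.

| Groups | Bipartite Ising | Boolean, pairwise | Boolean, arity at most $r$, fixed $r\ge3$ |
|---|---|---|---|
| ε-ACP ($d=1$) | $\Theta(\sqrt\Delta)$ | $\Theta(\sqrt\Delta)$ | $\Theta(\sqrt\Delta)$ |
| Finite $d\ge2$ (at least the arity) | in $[2.676,\,2.783]$ | in $[2.676,\,4.566]$ | $\Theta(\sqrt\Delta)$ |
| Orbits ($d=\infty$) | $2$ | $2$ | $2$ |

*Table 1: Worst-case ratio on simple FGs, where Δ is the degree. For pairwise FGs with ranges of size $q$ and finite $d\ge2$, it lies between $\Omega(q/\log q)$ and $O(q)$.*

Section 2 fixes notation. Section 3 analyses averaging after ordinary colour passing and gives two improvements for pairwise FGs. Section 4 shows how little longer tuples can add. Proofs that are only sketched in the main text are given in full in Appendix A.

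## 2 Background

**Definition 1 (Factor Graph).** An FG $M$ consists of random variables (randvars) with finite ranges and of factors. A factor $\phi$ is a positive table over a list of distinct randvars. With log-tables $\theta_\phi=\ln\phi$ and $H_M=\sum_\phi\theta_\phi$, the FG encodes $P_M\propto\exp H_M$.

The *degree* Δ is the largest number of factors at one randvar. An FG is *simple* if any two factors share at most one argument and no randvar has two unary factors. All FGs are simple unless stated otherwise. An FG is *pairwise* if all arities are at most two. Boolean randvars take values $\pm1$. In a *bipartite Ising* FG, every log-table has the form $a+Jxy$ and the pairs of arguments form a bipartite graph.

Write $\|H\|=\max H-\min H$. The distance of Chan and Darwiche (2005) is
$$D(P_M,P_{M'})=\|H_M-H_{M'}\|.$$
Passing from $M$ to $M'$ changes the odds of any query, under any evidence, by a factor of at most $e^{D}$.

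Two factors are *ε-equivalent* if corresponding entries differ by a factor of at most $1+\varepsilon$. Phase I of ε-ACP greedily colours the factors so that equally coloured ones are ε-equivalent. Randvars are coloured by range and evidence. Phase II refines the colours into groups, and Phase III averages each group. We assume that argument lists are aligned and that argument positions are always passed along. We study the following versions of Phase II.

**Definition 2 (Groups in Dimension $d$).**

- For $d=1$, take the coarsest *stable* refinement of the colours into classes of randvars and groups of factors, as ε-ACP does. Stability means two things. A group and a position determine the class of the argument. The class of a randvar determines how often it occurs at each position in each group.
- For finite $d\ge2$ that is at least the arity, let $\equiv$ be the largest relation on $d$-tuples of randvars such that $u\equiv v$ implies:
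  1. the map $u_i\mapsto v_i$ is a partial isomorphism of the coloured FG, and
  2. some bijection $g$ of the randvars satisfies $u[i\leftarrow R]\equiv v[i\leftarrow g(R)]$ for all positions $i$ and randvars $R$.

  Factors are grouped if their argument lists, padded by repeating the last entry, are equivalent.
- For $d=\infty$, take the orbits of the automorphisms that preserve colours and positions.

The relation $\equiv$ is computed by the $d$-dimensional Weisfeiler–Leman algorithm, in polynomial time for fixed $d$. We use two standard facts (Weisfeiler and Leman, 1968; Cai et al., 1992). First, all these groupings are stable. Second, for $d\ge2$ the classes of ordered pairs are *coherent*: the span of their indicator matrices contains the identity and is closed under transposition and multiplication.

**Definition 3 (Ratio).** An FG is *lifted* for a grouping of $M$ if it has the graph of $M$ and identical tables within every group. Let OPT be the minimum of $D(P_M,P_{M'})$ over lifted $M'$. The *ratio* of $M'$ is $D(P_M,P_{M'})/\mathrm{OPT}$, with $0/0=1$.

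**Example 1.** Take the factors $\phi_1(SalA,Rev)$ and $\phi_2(SalB,Rev)$ of Luttermann et al. (2025). Let them equal $1.04$ and $1/1.04$, respectively, when $Rev$ is high, and $1$ otherwise. For $\varepsilon=0.1$ they form one group. Their product is constant, so $\mathrm{OPT}=0$. Their arithmetic mean exceeds $1$ exactly when $Rev$ is high, so its ratio is infinite. Their geometric mean has error zero.

## 3 Choosing the Potentials of a Group

In view of Example 1, we average log-tables from now on and call the resulting FG $\bar M$. For a class of FGs and a fixed $\varepsilon>0$, let $\rho_d$ be the supremum of the ratio of $\bar M$ with groups in dimension $d$.

### 3.1 Averaging over Orbits and over Colour Classes

For arbitrary real tables on the graph of $M$, let $H$ denote their sum. Let $\bar H$ denote the sum after each table is replaced by its group mean.

**Lemma 1.** *If $\|\bar H\|\le C\|H\|$ for all tables, then the ratio of $\bar M$ is at most $1+C$. For bipartite Ising $M$, some optimal lifted FG is Ising, and it suffices to check Ising tables.*

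*Proof.* Let $M^*$ be optimal, and apply the hypothesis to the tables $\theta_\phi-\theta^*_\phi$. Then $\|H\|=\mathrm{OPT}$. Averaging fixes $\theta^*$, so $H_M-H_{\bar M}=H-\bar H$, and the triangle inequality applies. If $M$ is Ising, then $H_M(x)=H_M(-x)$. Replacing each $\theta^*(x)$ by $(\theta^*(x)+\theta^*(-x))/2$ gives a lifted Ising FG that is no worse. ∎

For lower bounds, we use graphs that Phase II cannot tell apart. A *template* $T$ is a graph with coloured factors and one real table $\theta_j$ per colour $j$. We write $\|T\|$ for $\|H\|$, where $H$ is the sum of the tables over all factors of $T$. Two templates with the same tables are *twins in dimension $d$* if, in any disjoint union of copies of them, every group has equally many factors in each copy.

**Lemma 2.** *If $T$ and $T'$ are twins in dimension $d$, then $\rho_d\ge1+\|T\|/\|T'\|$ on FGs with the same degree, arities and ranges. If the templates are bipartite Ising, so are these FGs.*

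*Proof.* Take $N$ copies of $T$ and one of $T'$. Give a factor of colour $j\in\mathbb N$ the table $(1+\varepsilon)^{2j}$ in the copies of $T$, and the table $(1+\varepsilon)^{2j}\exp(\eta(N+1)\theta_j)$ in $T'$. For small $\eta>0$, factors are ε-equivalent exactly when their colours agree, so Phase I recovers the colours.

Up to constants, the mean log-table of each group of colour $j$ is $\eta\theta_j$. Since $\|\cdot\|$ adds over disjoint sets of randvars, $\bar M$ has error $\eta N(\|T\|+\|T'\|)$. The lifted FG with constant tables has error $\eta(N+1)\|T'\|$. Let $N\to\infty$. ∎

The two means differ by $O(\eta^2)$ here. The same instances therefore defeat the arithmetic mean at first order in $\eta$.

**Theorem 3.** *On each class in Table 1, $\rho_\infty=2$.*

*Proof.* This is the usual symmetrisation argument. The function $\bar H$ is the average of the images of $H$ under all automorphisms, so $\|\bar H\|\le\|H\|$. Apply Lemma 1, and apply Lemma 2 with $T=T'$ a single Ising factor. ∎

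The groups of ε-ACP need not be orbits, and this has a large effect.

**Theorem 4.** *On Boolean FGs of degree at most Δ and arity at most $r$, we have $\rho_d=O_r(\sqrt\Delta)$ for all $d$. Already on bipartite Ising FGs, $\rho_1\ge1+\sqrt{\Delta/2}$ whenever $\Delta\ge2$ is a power of two.*

*Proof.* The upper bound is proved in Appendix A.1. For the lower bound, let $S=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Let $U$ be the all-ones matrix and $W$ a Hadamard matrix, both of order $\Delta/2$. On $K_{\Delta,\Delta}$, let $T$ have the couplings $U\otimes S$ and $T'$ the couplings $W\otimes S$, coloured by sign.

Every randvar meets $\Delta/2$ factors of each colour. Hence neither colour is split, and the templates are twins in dimension one. As $U\otimes S$ has rank one, $\|T\|=2\Delta^2$. As $W\otimes S$ has spectral norm $\sqrt{2\Delta}$, we get $\|T'\|\le2\Delta\sqrt{2\Delta}$. ∎

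The upper bound needs simplicity. A four-cycle with alternating couplings $\pm1$ is a twin, in dimension one, of two pairs of parallel factors that cancel.

### 3.2 Two Algorithms for Pairwise Factor Graphs

Grothendieck's inequality states that, for every real matrix $J$,
$$\max_{|u_i|,|v_j|\le1}\ \sum_{i,j}J_{ij}\langle u_i,v_j\rangle\ \le\ K_G\max_{s_i,t_j=\pm1}\ s^\top Jt,\tag{1}$$
where the $u_i,v_j$ are Euclidean vectors and $K_G<1.783$ (Krivine, 1979). Following Alon and Naor (2006), we use the left-hand side as a computable surrogate. Set
$$C=\begin{cases}K_G&\text{for bipartite Ising FGs,}\\2K_G&\text{for Boolean pairwise FGs,}\\270q&\text{for pairwise FGs with ranges of size at most }q.\end{cases}$$

**Lemma 5.** *In each of these cases there is a seminorm $\Gamma$, given by a semidefinite program, such that $\|H\|\le\Gamma(H)\le C\|H\|$.*

The definition of $\Gamma$ and the proof are in Appendix A.2. The seminorm leads to two ways of finishing the construction.

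**Algorithm 1.** *Input:* a pairwise FG $M$ and $\varepsilon>0$.

1. Colour the factors as in Phase I of ε-ACP.
2. Do one of the following.
   - **(a)** Compute the groups of ε-ACP. Return a lifted $M'$ that minimises $\Gamma(H_M-H_{M'})$, using Ising tables in the Ising case.
   - **(b)** Compute the groups in dimension two. Return $\bar M$.

**Theorem 6.** *Variant (a) achieves $D(P_M,P_{M'})\le C\cdot\mathrm{OPT}+\eta$ in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* The objective is convex in the log-tables and can be evaluated by semidefinite programming. By its definition, $\Gamma$ is within polynomial factors of the Euclidean norm of the coefficients on which it depends. The search can thus be confined to a known ball, and the ellipsoid method applies. For an optimal $M^*$, Lemma 5 gives
$$D(P_M,P_{M'})\le\Gamma(H_M-H_{M^*})+\eta\le C\cdot\mathrm{OPT}+\eta.\qquad∎$$

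Variant (a) keeps the compression of ε-ACP. Variant (b) may produce more groups, though it never splits an orbit. In return, it needs no optimisation.

**Theorem 7.** *On pairwise FGs, $\rho_d\le1+C$ for every $d\ge2$. In particular, Variant (b) has ratio at most $1+C$, whatever the size and degree of the graph.*

*Proof Sketch.* By coherence, averaging over classes of pairs is the orthogonal projection onto a matrix algebra. Such projections preserve positive semidefiniteness, a standard fact in symmetry reduction (Bachoc et al., 2012). It follows that $\Gamma(\bar H)\le\Gamma(H)$. Lemmas 5 and 1 finish the proof. ∎

## 4 Bounding the Benefit of Higher Dimensions

On a fixed FG, the groups become orbits as $d$ grows. One might therefore expect $\rho_d$ to approach $2$. It does not.

**Theorem 8.** *For every finite $d\ge2$, we have $\rho_d>2.676$ on bipartite Ising FGs. On pairwise FGs with ranges of size at most $q$, we have $\rho_d=\Omega(q/\log q)$, with a constant independent of $d$.*

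*Proof Sketch.* We build twins from two systems of parity constraints that look the same locally. In the Ising case, both have the coupling operator $P-\lambda I$, where $P$ is an orthogonal projection. In one twin, the range of $P$ contains a $\pm1$-valued function. In the other, every function in the range is close in distribution to a mixture of centred Gaussians. This separates the two norms by a factor above $1.676$. ∎

The twins follow Cai et al. (1992) and Atserias and Dawar (2019). The operator $P-\lambda I$ and the number $1.676$ come from the lower bound on $K_G$ by Davie (1984) and Reeds (1991). Projections of this kind were used for NP-hardness by Briët et al. (2015), with gap $\pi/2$, and by Bhattiprolu et al. (2022), with a slightly larger gap. Here we obtain the Davie–Reeds gap between graphs that colour passing of any prescribed dimension cannot distinguish.

On bipartite Ising FGs, Theorems 7 and 8 show that no finite dimension improves the worst-case ratio of dimension two by more than four per cent. Beyond pairwise FGs, even the gain over dimension one disappears.

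**Theorem 9.** *For every finite $d\ge3$, we have $\rho_d=\Omega(\sqrt\Delta)$ on Boolean FGs of arity three and degree at most Δ, with a constant independent of $d$. The upper bound of Theorem 4 is thus optimal in Δ.*

*Proof Sketch.* One twin encodes a satisfiable system of ternary parity constraints. The other encodes a system with random signs, whose terms nearly cancel under every assignment. ∎

## 5 Conclusion

The quality of the mean depends on the symmetry behind the groups. Ordinary colour passing can lose a factor of order $\sqrt\Delta$ against the best lifted model. For pairwise FGs with bounded ranges, either colouring pairs or solving a convex program reduces the loss to a constant. For ternary FGs, averaging loses order $\sqrt\Delta$ in every finite dimension.

We have not determined whether $\rho_d=1+K_G$ on bipartite Ising FGs for finite $d\ge2$. Our lower bounds use constructed instances, and we report no experiments on learned models.

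## A Missing Proofs

The *unary part* $h_i$ of $H$ at randvar $i$ is $\mathbb E[H\mid x_i]-\mathbb E H$ under the uniform distribution.

**Lemma 10.** *For a stable grouping, $\bar h_i$ is the mean of $h_j$ over the class of $i$.*

*Proof.* The function $h_i$ is a sum over the pairs (factor, position) at which $i$ occurs, and each summand is linear in the factor's table. By the second stability condition, $\bar h_i$ is constant on each class. By the first, the pairs incident to a class form a union of sets of the form group × position. Averaging therefore preserves the sum of the $h_i$ over the class. ∎

### A.1 The Upper Bound in Theorem 4

Expand $H=\sum_S\hat H(S)\prod_{i\in S}x_i$ and put $|H|_1=\sum_{S\ne\emptyset}|\hat H(S)|$. By simplicity, a coefficient with $|S|\ge2$ comes from a single factor, so averaging does not increase the total absolute value of these coefficients. Lemma 10 gives the same for $|S|=1$. Let $I_i=\sum_{S\ni i}\hat H(S)^2$, a sum with at most $2^r\Delta$ nonzero terms. Then
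$$\|\bar H\|\le2|\bar H|_1\le2|H|_1\le2\sqrt{2^r\Delta}\,\sum_i\sqrt{I_i}.$$

We bound the last sum by a known argument (compare Dinur et al., 2007). Assume $\mathbb EH=0$, so that $|H|\le\|H\|$ on $[-1,1]^n$. Choose a uniformly random set $V$ of randvars and fix the others uniformly at random. Let $L_i$ be the resulting coefficient of $x_i$, with $L_i=0$ for $i\notin V$.

Setting $x_i=t\operatorname{sign}L_i$ on $V$ gives a polynomial in $t$ of degree at most $r$ that is bounded by $\|H\|$ on $[-1,1]$. Bernstein's inequality bounds its derivative at zero, so $\sum_i|L_i|\le r\|H\|$.

Polynomials $f$ of degree at most $r$ on the cube satisfy $(\mathbb Ef^2)^{1/2}\le e^r\mathbb E|f|$ (O'Donnell, 2014, Thm. 9.22). Moreover, $\mathbb E[L_i^2\mid V]\le I_i$ and $\mathbb EL_i^2\ge2^{-r}I_i$. For $I_i>0$ we obtain
$$\mathbb E|L_i|\ge e^{-r}\,\mathbb EL_i^2/\sqrt{I_i}\ge(2e)^{-r}\sqrt{I_i}.$$
Hence $\sum_i\sqrt{I_i}\le r(2e)^r\|H\|$, and Lemma 1 applies. ∎

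### A.2 Proofs of Lemma 5 and Theorem 7

*Proof of Lemma 5, Boolean case.* Add a coordinate $x_0=1$. Write $H=\text{const}+Q(x)/2$, where $Q(x)=x^\top Jx$ and $J$ is symmetric with zero diagonal. Let $\Gamma(H)$ be the left-hand side of (1), and let $\beta=\max s^\top Jt$ over sign vectors. Then $\|H\|\le\beta\le\Gamma(H)\le K_G\beta$.

For bipartite Ising tables, $\beta=\|H\|$. In general,
$$s^\top Jt=Q\!\left(\tfrac{s+t}2\right)-Q\!\left(\tfrac{s-t}2\right).$$
Since $Q$ is even and multilinear, this is at most $2\|H\|$.

*General ranges.* Dropping the constant, write
$$H=\sum_ih_i(x_i)+\tfrac12\sum_{i\ne j}J_{ij}(x_i,x_j),$$
where $J_{ji}=J_{ij}^\top$ and all rows and columns of $J_{ij}$ sum to zero. Pad the $J_{ij}$ with zeros to size $q\times q$. Define
$$\Gamma(H)=\sum_i\|h_i\|+\max\sum_{i\ne j}\sum_{a,b}J_{ij}(a,b)\langle u_{ia},v_{jb}\rangle,$$
where $\sum_a|u_{ia}|^2\le1$ and $\sum_b|v_{jb}|^2\le1$. Signed indicators of assignments are feasible, so $\|H\|\le\Gamma(H)$.

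Under a product distribution $p$, the expectation of $H$ is $L(p)+Q(p)/2$, where $L$ comes from the unary parts and $Q(p)=p^\top Jp$. Mixing each marginal equally with the uniform one changes the expectation to $L(p)/2+Q(p)/8$. Both values are at most $\|H\|$ in absolute value. Hence $|L|\le5\|H\|$ and $|Q|\le12\|H\|$. In particular, $\sum_i\|h_i\|\le10\|H\|$. For product distributions $p,p'$,
$$|p^\top Jp'|=\left|2Q\!\left(\tfrac{p+p'}2\right)-\tfrac{Q(p)+Q(p')}2\right|\le36\|H\|.$$

Now let all blocks $s_i,t_j$ of two real vectors have $\ell_1$-norm at most one. Split them into positive and negative parts. Complete each part to a distribution by adding a multiple of the uniform distribution, which $J$ annihilates. This gives $|s^\top Jt|\le144\|H\|$.

Finally, apply (1) to the matrix with entries $J_{ij}(a,b)|u_{ia}||v_{jb}|$. It bounds the maximum in $\Gamma$ by $K_G\,s^\top Jt$, where $|s_{ia}|=|u_{ia}|$ and $|t_{jb}|=|v_{jb}|$. These blocks have $\ell_1$-norm at most $\sqrt q$. Thus $\Gamma(H)\le(10+144K_Gq)\|H\|\le270q\|H\|$. ∎

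*Proof of Theorem 7.* Let $\mathcal A$ be the span of the indicator matrices of the classes of pairs. Let $\mathcal E$ average a matrix over these classes, so that $\mathcal E$ is the orthogonal projection onto $\mathcal A$. In the Boolean case, give the index $0$ its own class and classify $(0,i)$ and $(i,0)$ by the class of $i$. This preserves coherence.

The argument pairs of a group of binary factors form one class, and the reversed pairs form another. Together with Lemma 10, this shows that $\bar J=\mathcal EJ$. For general ranges, $\mathcal E$ acts separately for each pair of values $(a,b)$, and Lemma 10 also gives $\sum_i\|\bar h_i\|\le\sum_i\|h_i\|$.

Let $X$ be the Gram matrix of vectors attaining the maximum in $\Gamma(\bar H)$. Arrange it in blocks whose rows and columns are indexed by the randvars, and let $X'$ result from applying $\mathcal E$ to each block. Then $X'$ is the orthogonal projection of $X$ onto the algebra of block matrices over $\mathcal A$, and it is symmetric.

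The projection $\Pi$ onto the negative eigenspaces of $X'$ is a polynomial in $X'$, so it lies in this algebra. Hence $\langle X',\Pi\rangle=\langle X,\Pi\rangle\ge0$, and $X'$ has no negative eigenvalue. The constraints on the lengths are merely averaged over classes of randvars. So $X'$ is again a feasible Gram matrix.

Since $\mathcal E$ is self-adjoint, the value of $X'$ for $J$ equals the value of $X$ for $\bar J$. Therefore $\|\bar H\|\le\Gamma(\bar H)\le\Gamma(H)\le C\|H\|$, and Lemma 1 applies. ∎

### A.3 Constructing Twins

Take a bipartite graph between *contexts* and *points* in which each context $c$ has $k$ ordered neighbours $i(c,1),\dots,i(c,k)$. Put $\ell=(d+1)k$, and let the girth exceed $4\ell$. Biregular graphs with any degrees and arbitrarily large girth exist (Füredi et al., 1995). For signs $y$ on points, write $y_c=(y_{i(c,j)})_{j\le k}$. Products of vectors are taken coordinatewise.

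Let $\mathcal C$ be a subgroup of $\{\pm1\}^k$. A *check* is a set of coordinates whose product is $1$ throughout $\mathcal C$. We assume that nonempty checks have at least three elements. The next lemma is a width argument in the style of Ben-Sasson and Wigderson (2001).

**Lemma 11.** *Fix any signs $b_c\in\{\pm1\}^k$. For sets $U$ of at most $\ell$ points, there are nonempty sets $Y(U)\subseteq\{\pm1\}^U$ with two properties. If $U\subseteq U'$, then $Y(U)$ is the set of restrictions of $Y(U')$. If $y\in Y(U)$ and $U$ contains all points of $c$, then $y_cb_c\in\mathcal C$.*

*Proof.* A *derivation* $a$ chooses a check $A_c$ for every context, and its *size* is the number of nonempty checks. Let $\partial a$ be the set of points used an odd number of times, and let $b(a)=\prod_c\prod_{j\in A_c}b_{c,j}$. Derivations form an $\mathbb F_2$-vector space, on which $\partial$ and $b$ are homomorphisms.

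Suppose $a$ has size $t$ with $1\le t\le2\ell$. By the girth bound, the edges it uses form a forest. If this forest has $e\ge3t$ edges and $p$ points, then $p\ge e-t+1$. At least $2p-e\ge t+2$ points are leaves, so $|\partial a|>t$.

Consequently, the derivations of size at most $\ell$ with $\partial a\subseteq U$ form a subspace $\mathcal L(U)$, on which $\partial$ is injective. Define
$$Y(U)=\Big\{y:\ \prod_{i\in\partial a}y_i=b(a)\text{ for all }a\in\mathcal L(U)\Big\}.$$

An element of $Y(U)$ is a character on the subsets of $U$. It agrees with the character $\partial a\mapsto b(a)$ of $\partial\mathcal L(U')$ on their common domain $\partial\mathcal L(U)$. The two therefore have a common extension, which lies in $Y(U')$. Taking $U=\emptyset$ shows nonemptiness, and closure under restriction is immediate.

If $U$ contains the points of $c$, then each single check of $c$ lies in $\mathcal L(U)$. Thus $y_cb_c$ satisfies all checks and belongs to $\mathcal C$. ∎

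**Lemma 12.** *Let $T$ and $T'$ have the same randvars, partitioned into clouds, and let each cloud have a support of at most $k$ points. Suppose each $y\in Y(U)$ permutes every cloud supported in $U$, in a way that depends only on $y$ on that cloud's support. Suppose these permutations together form a colour-preserving isomorphism between the parts of $T$ and $T'$ on those clouds. Then $T$ and $T'$ are twins in dimension $d$.*

*Proof.* Let $\mathcal F$ consist of the restrictions of these isomorphisms to at most $d+1$ randvars. Suppose $\pi\in\mathcal F$ is defined on at most $d$ randvars. It is induced by some $y$ on the union of their supports. For each cloud, extend $y$ to its support and apply the resulting permutation to that cloud. This defines a bijection $g$ such that $\pi\cup\{R\mapsto g(R)\}\in\mathcal F$ for all $R$.

In a disjoint union, fix one copy of each template. Relate two tuples if the second arises from the first by a map in $\mathcal F$ on the copy of $T$, the inverse of such a map on the copy of $T'$, and the identity elsewhere. This relation satisfies both conditions of Definition 2, so it is contained in $\equiv$.

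Applying the bijections $g$ one position at a time matches the argument lists of $T$ bijectively with equivalent argument lists of $T'$. Every group thus has equally many factors in the two copies. ∎

### A.4 Proof of Theorem 8

Let $k\ge4$ be a power of two, and let $W$ be the Sylvester–Hadamard matrix of order $k$. Its columns and their negatives form a group $\mathcal C$ of order $2k$. Checks have even size, and none has size two because the rows of $W$ are distinct. Use a $k$-regular graph with $n$ contexts and $n$ points. For $z\in\mathbb R^k$, put
$$v_b(c,z)=\sum_jb_{c,j}z_j\,e_{i(c,j)}\in\mathbb R^n.$$
The subscript $1$ refers to the choice in which all signs are $+1$. We have
$$v_b(c,y_cb_cz)=y\,v_1(c,z).\tag{2}$$

**Choice of signs.** There are signs $b$ such that, for all choices of $p_c\in\mathcal C$,
$$\Big|\sum_cv_b(c,p_c)\Big|^2\le4nk\ln(4k).\tag{3}$$
To see this, fix the $p_c$ and choose $b$ uniformly. The $n$ coordinates of the sum are independent. Each is a sum $S$ of $k$ random signs, and so satisfies $\mathbb E\exp(S^2/4k)\le\sqrt2$. By Markov's inequality, (3) fails with probability at most $(\sqrt2/4k)^n$. There are only $(2k)^n$ choices of the $p_c$, so suitable signs exist.

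**The Ising templates.** Let $Z=\{Wx/\sqrt k:x\in\{\pm1\}^k\}$. Multiplication by an element of $\mathcal C$ permutes the columns of $W$ up to sign, and therefore permutes $Z$. Give $\Omega=\{\text{contexts}\}\times Z$ the uniform distribution. Then $\mathbb E\,v_bv_b^\top=(k/n)I$, so
$$(P_bf)(\omega)=\frac nk\,\mathbb E_{\omega'}\big[\langle v_b(\omega),v_b(\omega')\rangle f(\omega')\big]$$
is the orthogonal projection onto the functions $\langle t,v_b(\cdot)\rangle$ with $t\in\mathbb R^n$.

The template $T_b$ has Boolean randvars $f(\omega)$ and $g(\omega)$ for $\omega\in\Omega$, and
$$H=\mathbb E\big[f\cdot(P_b-\lambda I)g\big].$$
It has one factor per nonzero coupling, coloured by the value of the coupling. The constant $\lambda>0$ is fixed below.

The randvars of a context form a cloud, supported on the points of that context. By (2), the maps $z\mapsto y_cb_cz$ preserve inner products, and hence all couplings. Lemma 12 shows that $T_1$ and $T_b$ are twins.

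For the all-ones vector $t$, we have $\langle t,v_1(c,Wx/\sqrt k)\rangle=\sqrt k\,x_1$. Taking $f=\pm g=x_1$ gives $\|T_1\|\ge2(1-\lambda)$.

**Bounding $\|T_b\|$.** For Boolean $f,g$, put $u=(f+g)/2$, $u'=(f-g)/2$ and $w=P_bu$. Then $u^2=|u|$ and $u'^2=1-|u|$. Also $\mathbb Ew^2=\mathbb E[2uw-w^2]$. Therefore
$$H=\mathbb Ew^2-\mathbb E(P_bu')^2+\lambda(1-2\mathbb E|u|)\le\lambda+\mathbb E\big[2(|w|-\lambda)_+-w^2\big].\tag{4}$$

Write $w=\langle t,v_b\rangle/\sqrt k$. Since $\mathbb Ew^2\le1$, we have $|t|^2\le n$. On context $c$, the function $w$ equals $\sum_\alpha w_{c,\alpha}x_\alpha$ with independent uniform signs $x_\alpha$, and
$$\mu_c:=\max_\alpha|w_{c,\alpha}|=\frac1k\max_{p\in\mathcal C}\langle t,v_b(c,p)\rangle.$$
By (3) and the Cauchy–Schwarz inequality, the mean of the $\mu_c$ is at most $2\sqrt{\ln(4k)/k}$.

Let $\sigma_c^2=\sum_\alpha w_{c,\alpha}^2$, and let $\xi$ be a standard Gaussian. By the $L^1$ Berry–Esseen theorem (Goldstein, 2010), replacing $w$ on context $c$ by $\sigma_c\xi$ changes the expectation of a 1-Lipschitz function by at most $\sum_\alpha|w_{c,\alpha}|^3/\sigma_c^2\le\mu_c$. The second moment does not change. As $k\to\infty$, (4) thus gives
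$$H\le\lambda+\sup_{\sigma>0}\big(2\,\mathbb E(\sigma|\xi|-\lambda)_+-\sigma^2\big)+o(1).$$

Let $\nu$ be the Gaussian density, $\Psi$ its upper tail, and $\tau=\lambda/\sigma$. The expression under the supremum is
$$4\sigma\nu(\tau)-\sigma^2-4\lambda\Psi(\tau)\le F(\tau):=4\nu(\tau)^2-4\lambda\Psi(\tau).$$
We have $F'(\tau)=4\nu(\tau)(\lambda-2\tau\nu(\tau))$. Choose $\lambda=\nu(1/4)/2=0.19333\ldots$. Then $F$ increases up to $\tau=1/4$, decreases, and finally increases to its limit $0$. Its maximum is $F(1/4)=0.28771\ldots$.

Since $H$ is odd in $f$, it follows that $\|T_b\|\le2\cdot0.4811$ for large $k$. Hence $\|T_1\|/\|T_b\|\ge0.8066/0.4811>1.676$, and Lemma 2 proves the first claim.

**Large ranges.** Keep the same graph and signs. The cloud of $c$ now consists of randvars $X_{c,a}$ for $a\in\mathcal C$, each with range $\mathcal C$. Let $m_c$ be the mean over $a$ of $v_b(c,aX_{c,a})$, and define $T_b$ by
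$$H=\sum_{c\ne c'}\langle m_c,m_{c'}\rangle=\Big|\sum_cm_c\Big|^2-\sum_c|m_c|^2.$$
This is a pairwise template, with arguments ordered by context and factors coloured by their tables. By (2), the maps $a\mapsto y_cb_ca$ preserve tables. So $T_1$ and $T_b$ are twins.

By convexity, (3) also bounds $|\sum_cm_c|^2$. As $|m_c|^2\le k$, we get $\|T_b\|\le nk(1+4\ln(4k))$. In $T_1$, the assignment $X_{c,a}=a$ gives $H=nk(k-1)$, and a constant assignment gives $H=0$. Take the largest power of two $k$ with $2k\le q$ and apply Lemma 2. ∎

### A.5 Proof of Theorem 9

Let $k=3$ and $\mathcal C=\{s:s_1s_2s_3=1\}$. Use $n$ points of degree $\lfloor\Delta/2\rfloor$, and thus $m=n\lfloor\Delta/2\rfloor/3$ contexts. By Hoeffding's inequality and a union bound, there are signs $\sigma_c$ for which
$$G(x)=\sum_c\sigma_c\prod_{j=1}^3x_{i(c,j)}$$
satisfies $|G|\le2\sqrt{mn}$ on $\{\pm1\}^n$. By multilinearity, the same holds on $[-1,1]^n$.

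Each point $i$ supports a cloud of two Boolean randvars $X_{i,1}$ and $X_{i,-1}$. For every context $c$ and every $s\in b_c\mathcal C$, the template $T_b$ has a factor with table $\sigma_c\prod_jX_{i(c,j),s_j}$ and colour $\sigma_c$. Two elements of a coset agree in exactly one position, and two contexts share at most one point. So $T_b$ is simple, and its degree is at most Δ.

The maps $X_{i,s}\mapsto X_{i,y_is}$ carry $\mathcal C$ to $y_c\mathcal C=b_c\mathcal C$. By Lemma 12, $T_1$ and $T_b$ are twins.

With $x^\pm_i=(X_{i,1}\pm X_{i,-1})/2$, the tables of $T_1$ sum to $4G(x^+)+4G(x^-)$. Thus $\|T_1\|\le32\sqrt{mn}$. Now choose $b_c=(\sigma_c,1,1)$. The assignments $X_{i,s}=s$ and $X_{i,s}=-s$ give the values $4m$ and $-4m$, so $\|T_b\|\ge8m$. Lemma 2 yields
$$\rho_d\ge1+\tfrac14\sqrt{m/n}=\Omega(\sqrt\Delta).\qquad∎$$
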